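\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}

\begin{document}

\title{The Size of Optimal Insurance Contracts with Price Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Di Giovan Paolo and Higueras show that a monopolistic insurer who moves the price of services needs at most two items in each contract. Their proof omits the global incentive constraints across risk types. This paper restores those constraints, with a continuum of types and no condition on virtual values. If the differences between the types' distorted loss distributions span a space of finite dimension $r$, then $r+1$ items suffice. The bound is attained for every $r$, and some economies require infinitely many items, even for a price-taking insurer. Two items remain optimal, for every density of types, when loss distributions are affine and the probability distortion lies in a class that includes the exponential and quadratic ones. Under analytic and nondegenerate dependence on the type, $O(\log(1/\epsilon))$ items bring profit within $\epsilon$ of the optimum, and this order is sharp.
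\end{abstract}

\section{Introduction}

A large insurer affects the price of the services he pays for, because coverage raises demand. \citet{DH}, henceforth DH, ask which contracts such an insurer should write. In their model, agents with the dual utility of \citet{Yaari} first learn a risk type and later a valuation for treatment. A contract lists \emph{items}, each offering a quantity of service for an out-of-pocket payment. The main theorem of DH says that two items suffice: every type receives a simple deductible or a limited-coverage deductible.

That theorem is proved for a relaxed problem, which keeps only the envelope condition across risk types. DH then give a monotonicity condition on virtual values as sufficient for the relaxed solution to be incentive compatible. This leaves open how many items are needed when global incentive constraints bind.

The first main result, Theorem~\ref{thm:main}, gives the exact worst-case answer. Define the \emph{rank} $r$ of an economy as the dimension of the span of the differences between the types' distorted loss distributions.
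\begin{enumerate}
\item \textbf{Upper bound.} An optimal, fully incentive compatible menu exists. If $r$ is finite, it can be chosen with at most $r+1$ items per contract. In particular, the two contract forms of DH are optimal in rank one, whatever the virtual values.
\item \textbf{Sharpness.} The bound is attained for every $r$, including $r=\infty$. More strongly, write a contract as a mixture of deductibles that stay below the service price. If the mean deductible lies outside the support of the mixture, then in some economy every optimal menu gives that very contract to half of the population.
\end{enumerate}
So the two-item theorem does not extend to the unrelaxed problem. Proposition~\ref{prop:open} shows that every fixed bound on the number of items fails on an open set of economies, even when the insurer chooses the price.

These results also change the explanation of limited coverage, which DH attribute to price impact. With a continuum of types, their relaxed problem is always solved by simple deductibles alone (Corollary~\ref{cor:relaxed}). In the unrelaxed problem, limited coverage can be necessary for an insurer who takes the price as given.

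The second main result, Theorem~\ref{thm:two}, recovers the two-item conclusion in a class that includes economies of infinite rank. It assumes affine loss distributions and a distortion from an explicit parametric family, and it allows any density of types and any supply curve. Finally, Theorem~\ref{thm:rate} measures the cost of using only $n$ items. When preferences depend analytically and nondegenerately on the type, this cost falls exponentially in $n$, and in general no faster.

\paragraph{Related literature.}
The model of DH combines dual-utility insurance \citep{GMSZ} with sequential screening \citep{CL}. A contract with several items is formally a stochastic allocation, and \citet{Strausz} shows that such allocations can be profitable under bunching. The closest work beyond DH is \citet{LS}. They determine when randomization is optimal in sequential screening and characterize the optimal contracts. They work with finitely many types, mostly three, under a strengthening of stochastic dominance. Here types form a continuum ordered only by first-order dominance, and a market must clear.

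\citet{AG} characterize implementability under dual utility, but do not optimize over menus. If coverage is required to increase in both type and valuation, a two-level structure follows from the extreme-point theorem of \citet{YY}. Theorem~\ref{thm:main} shows that this requirement can cost profit. \citet{SZ} obtain a support bound of the form ``dimension plus one'' for a seller's signals. Unbounded menu size is known when private information is multidimensional at the time of contracting \citep{DGSSW,LNP}.

Several tools are borrowed. The upper bound combines the extreme-point argument for moment sets \citep{Winkler} with purification \citep{DWW}, in the manner of \citet{Lind}. Lemma~\ref{lem:two} is a case of the Markov--Krein theorem \citep{KS}. Building an instance around a dual certificate follows \citet{DGSSW}, and bounding menu size through the slack in such a certificate follows \citet{Gon}. Mixing with a strictly truthful mechanism to absorb small errors appears in \citet{NST}.

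Section~\ref{sec:model} sets out the model. Section~\ref{sec:first} treats the choice of menu at a given price, and Section~\ref{sec:second} the choice of price. Section~\ref{sec:ext} studies approximation and Section~\ref{sec:concl} concludes. Longer proofs are in the appendices.

\section{Model}\label{sec:model}

The environment is that of DH.

\paragraph{Private Information.}
A unit mass of agents have risk types $\theta\in\Theta=[\underline\theta,\bar\theta]$, with distribution $F$ and continuous density $f>0$. Type $\theta$ later draws a valuation $b\in[0,\bar b)$ from a distribution $H_\theta$, which may have an atom at zero. The functions $H$, $\partial_\theta H$, $h=\partial_bH$ and $\partial_\theta h$ are continuous, with $h>0$ and $\partial_\theta H\le0$.

\paragraph{Services and Preferences.}
An agent who pays $T$ for a fraction $x$ of the service loses $T+(1-x)b$. She can always buy service at the unit price $p$, or at $p+\beta$ if she is uninsured, where $\beta\ge0$. An agent with $b=0$ uses no service. A loss with distribution $G$ has certainty equivalent $-\int_0^\infty[1-g(G(l))]\,dl$. The distortion $g$ is increasing and $C^1$, with $g(0)=0$, $g(1)=1$ and $g(q)\le q$.

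Supply $S$ is $C^1$, strictly increasing and unbounded, with $S(0)=0$. The sustainable prices form an interval $[p^N,p^F]$, whose endpoints clear the market under no coverage and under full coverage. Throughout, $p^F<\bar b$.

\paragraph{Insurance.}
Fix $p$. By Lemmas 1--3 of DH, a contract that is incentive compatible in the second period is described by a nondecreasing quantity $x(b)\in[0,1]$, equal to one for $b>p$. Up to changes at countably many points, $x(b)=\mu([0,b))$ for a probability measure $\mu$ on $[0,p]$. The out-of-pocket payment is then $\int_{[0,b)}D\,\mu(dD)$.

I therefore call $\mu$ a \emph{contract}. Its number of \emph{items} is the size of its support, which is the number of positive quantities it offers. The point mass $\delta_D$ is the simple deductible $\{(1,D)\}$. For $D<D'$, the mixture $\alpha\delta_D+(1-\alpha)\delta_{D'}$ is the limited-coverage contract $\{(\alpha,D),(1,M)\}$ of DH, with $M=\alpha D+(1-\alpha)D'$. No lottery is involved.

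\paragraph{Timing.}
The insurer posts a \emph{menu}, a Lebesgue measurable family of contracts $\bmu=(\mu_\theta)_{\theta\in\Theta}$, with premiums $t(\theta)$. Agents choose a contract knowing $\theta$, then an item knowing $b$, and the market clears.

In the \emph{first stage} the insurer maximizes profit at a given $p$, subject to all incentive constraints, participation and market clearing. Let $\Pi(p)$ be the value of this problem. Let $\Pi_n(p)$ be its value over \emph{$n$-item menus}, in which every contract has at most $n$ items. In the \emph{second stage} he chooses $p$.

\subsection{The Rank of an Economy}

Viewing the functions below as functions on $[0,p]$, define
\[
r(p)=\dim\operatorname{span}\{\,g(H_\theta(\cdot))-g(H_{\theta'}(\cdot)):\theta,\theta'\in\Theta\,\}.
\]
The rank does not depend on $F$ or $S$. For example, let $H_\theta(b)=1-\theta+\theta Q(b)$, with an arbitrary severity distribution $Q$. If $g$ is a polynomial of degree $k$, then $r(p)\le k$. If $1-g(q)$ is proportional to a power of $1-q$ on the range of $H$ over $\Theta\times[0,p]$, then $r(p)\le1$.

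\section{First Stage: The Size of Optimal Contracts}\label{sec:first}

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item[(1)] For every $p\in[p^N,p^F]$ the first-stage problem has a solution. If $r(p)$ is finite, it has a solution in which every contract has at most $r(p)+1$ items.
\item[(2)] Let $\mu^*$ be a probability measure on $[0,1]$ whose support contains neither $1$ nor the mean of $\mu^*$. Let $r+1\in\{2,3,\dots,\infty\}$ be the size of its support. There is an economy with uniform types on $[0,1]$, convex $g$, $\beta=0$, $1\in(p^N,p^F)$ and $r(1)=r$, in which every optimal menu at $p=1$ gives $\mu^*$ to almost every $\theta>1/2$. The same holds when the market-clearing constraint is deleted.
\end{enumerate}
\end{theorem}

The proof has three steps.
\begin{description}
\item[Step 1: The unrelaxed problem.] Write all the incentive constraints as linear inequalities in the menu, and prove existence.
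\item[Step 2: Removing items.] Replace each contract by a smaller one that leaves those inequalities unchanged.
\item[Step 3: Attaining the bound.] Build an economy around a certificate of optimality in which all the incentive constraints bind.
\end{description}

\subsection{The Unrelaxed Problem}\label{sec:problem}

For a function $e(\theta,D)$, write $e(\theta,\mu)=\int e(\theta,D)\,\mu(dD)$. Define the value of a deductible, its cost, and the marginal information rent it creates:
\[
v(\theta,D)=\int_D^p[1-g(H_\theta(b))]\,db,\qquad c(\theta,D)=(p-D)(1-H_\theta(D)),\qquad R=\partial_\theta v\ge0 .
\]
With contract $\mu$ and premium $t$, type $\theta$ has certainty equivalent $v(\theta,\mu)-t-v(\theta,0)$ (DH, Section 3.1). She costs the insurer $c(\theta,\mu)$ and demands $1-H_\theta(\mu)$. Put $u(\theta)=\int_{\underline\theta}^\theta R(s,\mu_s)\,ds$ and
\begin{equation}\label{eq:slack}
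\Delta_{\bmu}(\theta',\theta)=\int_\theta^{\theta'}[R(s,\mu_s)-R(s,\mu_\theta)]\,ds
=u(\theta')-u(\theta)-v(\theta',\mu_\theta)+v(\theta,\mu_\theta).
\end{equation}
Finally, let $\Phi=v-c-\frac{1-F}{f}R$ and $K(p)=\int_p^{p+\beta}[1-g(H_{\underline\theta}(b))]\,db$.

\begin{lemma}\label{lem:problem}
For $p\in[p^N,p^F]$, the first-stage problem is equivalent to
\begin{align}
\max_{\bmu}\quad&K(p)+P(\bmu),\qquad\text{where } P(\bmu)=\int\Phi(\theta,\mu_\theta)\,dF(\theta),\notag\\
\text{s.t.}\quad&\Delta_{\bmu}(\theta',\theta)\ge0\quad\text{for all }\theta,\theta',\tag{IC}\\
&\int[1-H_\theta(\mu_\theta)]\,dF(\theta)=S(p),\tag{EQ}
\end{align}
and the maximum is attained.
\end{lemma}

The proof is in Appendix~\ref{app:upper}. The quantity $\Delta_{\bmu}(\theta',\theta)$ is what type $\theta'$ loses by taking the option meant for $\theta$. Call a menu \emph{feasible} if it satisfies (IC) and (EQ). Deleting (IC) gives the relaxed problem $P1$ of DH.

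\subsection{Removing Items}\label{sec:remove}

\begin{lemma}\label{lem:reduce}
Let $e_1,\dots,e_m$ be continuous on $\Theta\times[0,p]$, with $m\ge0$, and let $\bmu$ be a menu. There is an $(m+1)$-item menu $\bnu$ with the same aggregate demand, with $P(\bnu)\ge P(\bmu)$, and with $e_i(\theta,\nu_\theta)=e_i(\theta,\mu_\theta)$ for all $i$ and $\theta$.
\end{lemma}

The proof is in Appendix~\ref{app:upper}. Market clearing adds no item to this count. It is a single aggregate constraint, so a change in the demand of some types can be offset by others.

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $\bmu$ be a solution, given by Lemma~\ref{lem:problem}, and let $r=r(p)$ be finite. The functions $v(\theta,\cdot)-v(\theta',\cdot)$ span a space of dimension $r$. Each $R(s,\cdot)$ lies in this space, being a pointwise limit of its elements. Apply Lemma~\ref{lem:reduce} to a basis. Then $R(s,\nu_\theta)=R(s,\mu_\theta)$ for all $s$ and $\theta$, so $\Delta_{\bnu}=\Delta_{\bmu}$. Hence $\bnu$ is feasible and optimal.
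\end{proof}

Now take $m=0$ and apply Lemma~\ref{lem:reduce} to a solution of the relaxed problem, which exists by Theorem 2 of DH. This lowers their bound for that problem from two items to one.

\begin{corollary}\label{cor:relaxed}
For every $p\in[p^N,p^F]$, the relaxed problem has a solution made only of simple deductibles.
\end{corollary}

This solution need not satisfy (IC). The corollary relies on $F$ having no atoms, so it does not conflict with the two-type example of DH.

\subsection{Attaining the Bound}\label{sec:sharp}

Appendix~\ref{app:lower} proves Theorem~\ref{thm:main}(2). The idea is as follows. Let $D^*$ be the mean of $\mu^*$. Loss distributions are chosen so that the difference in value between $\mu^*$ and the deductible $D^*$ is the same for all types. Suitable premiums then make every agent indifferent between the two.

Give every incentive constraint the multiplier one. The distributions are also chosen so that the resulting Lagrangian is maximized only at $D^*$ for low types, and exactly on the support of $\mu^*$ for high types. At an optimum all incentive constraints must bind. This fixes $r$ moments of each high type's contract, and these moments determine its weights.

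\subsection{When Two Items Suffice}\label{sec:two}

Infinite rank does not by itself force large contracts. The next result uses affine loss distributions, as do Example 1 and Proposition 3 of DH.

\begin{theorem}\label{thm:two}
Let $p\in[p^N,p^F]$ and let every $H_\theta$ be affine on $[0,p]$. Suppose that, on the range of $H$ over $\Theta\times[0,p]$, one of the following holds:
\begin{enumerate}
\item[(a)] $g'(q)=Ae^{Bq}$ with $A>0$;
\item[(b)] $g'(q)=(A+Bq)^\kappa$ with $A+Bq>0$ and $\kappa\notin(0,1)$.
\end{enumerate}
Then the first-stage problem has a solution in which every type receives a simple deductible or a limited-coverage deductible contract.
\end{theorem}

Case (a) covers exponential distortions. Case (b) covers $g(q)=(1-a)q+aq^2$ for $0\le a<1$, and $g(q)=q/(1+a(1-q))$ for $a\ge0$. It also covers $g(q)=q^\gamma$ for every $\gamma\ge2$, provided $H_\theta(0)>0$ for all $\theta$. With $H_\theta(b)=1-\theta+\theta b$ and $B\neq0$ in (a), the rank is infinite. Here and in Theorem~\ref{thm:main}, the coverage fraction $\alpha$ may depend on the type, whereas it is common to all types in the relaxed solution of DH.

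The proof replaces a contract by one that its own type values equally, that no other type values more, and that costs no more. It rests on the following lemma, proved in Appendix~\ref{app:two}.

\begin{lemma}\label{lem:two}
Let $m>0$ and $\tau$ be continuous functions on $[0,p]$, with $\tau$ strictly monotone. For every contract $\mu$ there is a contract $\nu$ with at most two items such that $\int\varphi\,d\nu\le\int\varphi\,d\mu$ whenever $\varphi\in C^2[0,p]$ and $\varphi''/m$ is a convex function of $\tau$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $h_\theta$ be the slope of $H_\theta$, and put $m_\theta=h_\theta\,g'(H_\theta(\cdot))>0$. Then $\partial_D^2v(\theta,\cdot)=m_\theta$ and $\partial_D^2c(\theta,\cdot)=2h_\theta$.

Fix $\theta$. I claim that $1/m_\theta$ and all the ratios $m_{\theta'}/m_\theta$ are convex functions of one strictly monotone $\tau$. In case (a) they are exponentials in $\tau(D)=D$. In case (b) assume $B\ne0$, since otherwise (a) applies, and take $\tau=1/(A+BH_\theta)$. Then $1/m_\theta=\tau^\kappa/h_\theta$. Since $H_{\theta'}$ is an affine function of $H_\theta$, the ratio $(A+BH_{\theta'})/(A+BH_\theta)$ is a positive affine function of $\tau$. Its $\kappa$th power is convex because $\kappa\notin(0,1)$. This proves the claim.

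Given $\mu$, take $\nu$ from Lemma~\ref{lem:two} with $m=m_\theta$. Testing with $\pm H_\theta$, $\pm v(\theta,\cdot)$, $c(\theta,\cdot)$ and $v(\theta',\cdot)$ gives
\begin{gather*}
H_\theta(\nu)=H_\theta(\mu),\qquad v(\theta,\nu)=v(\theta,\mu),\qquad c(\theta,\nu)\le c(\theta,\mu),\\
v(\theta',\nu)\le v(\theta',\mu)\quad\text{for all }\theta'.
\end{gather*}
The triples $(\theta,\mu,\nu)$ that satisfy these conditions, with $\nu$ having at most two items, form a compact set in the weak topology. By the Kuratowski--Ryll-Nardzewski selection theorem, $\nu$ can be chosen as a Borel function of $(\theta,\mu)$.

Make this replacement in an optimal menu and keep the premiums. Truthful payoffs and demand are unchanged, no deviation becomes more attractive, and costs do not rise.
\end{proof}

\section{Second Stage: Choosing the Price}\label{sec:second}

The economies of Theorem~\ref{thm:main}(2) involve exact indifferences at a prescribed price. Neither feature is needed for small contracts to be suboptimal.

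Consider economies with $\Theta=[0,1]$, $\bar b=\infty$ and $\beta=0$. Measure the distance between two of them by the largest of the uniform distances between their functions $g'$, $f$, $H$, $\partial_\theta H$ and $S$, with valuations and prices restricted to $[0,2]$.

\begin{proposition}\label{prop:open}
For every $n\ge1$ there is an economy, of rank $n$ at every sustainable price, such that all economies sufficiently close to it satisfy
\[
\sup_{p\in[p^N,p^F]}\Pi_n(p)<\sup_{p\in[p^N,p^F]}\Pi(p).
\]
\end{proposition}

The proof is in Appendix~\ref{app:second}. In particular, the bound of Theorem~\ref{thm:main} remains sharp when the insurer chooses the price.

\section{Extension: Approximately Optimal Contracts}\label{sec:ext}

If the rent function is close to one of finite rank, a few items give almost all the profit. The menus below satisfy (IC) and (EQ) exactly.

\begin{lemma}\label{lem:approx}
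Let $p\in[p^N,p^F]$. Suppose that $R(\theta,0)>0$ for all $\theta$, and that $\partial_\theta R$ exists and is continuous. There is a constant $C$, independent of $m$ and $\epsilon$, with the following property. If continuous functions $a_i,e_i$ satisfy
\[
\Big|\partial_\theta R(\theta,D)-\sum_{i=1}^m a_i(\theta)e_i(D)\Big|\le\epsilon\quad\text{on }\Theta\times[0,p],
\]
then $\Pi(p)-\Pi_{m+2}(p)\le C\epsilon$.
\end{lemma}

The condition $R(\theta,0)>0$ says that the value of full coverage has a positive derivative in the type. Call an economy \emph{analytic at $p$} if the functions $\theta\mapsto g(H_\theta(b))$, for $b\in[0,p]$, have uniformly bounded holomorphic extensions to a common complex neighborhood of $\Theta$.

\begin{theorem}\label{thm:rate}\leavevmode
\begin{enumerate}
\item[(1)] Suppose that the economy is analytic at $p\in[p^N,p^F]$ and that $R(\theta,0)>0$ for all $\theta$. There is $C>0$, depending on the economy and on $p$, such that $\Pi(p)-\Pi_n(p)\le Ce^{-n/C}$ for all $n\ge1$.
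\item[(2)] There are an economy satisfying these assumptions at $p=1$ and a constant $C>0$ such that $\Pi(1)-\Pi_n(1)\ge e^{-Cn}$ for all $n\ge1$.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:ext}. Under the assumptions of part (1), $O(\log(1/\epsilon))$ items bring the insurer within $\epsilon$ of his optimal profit. By part (2), this order cannot be lowered.

\section{Conclusion}\label{sec:concl}

With all incentive constraints imposed, the worst-case number of items in an optimal contract is one more than the rank of the economy. The two contract forms of DH are optimal in rank one and under the assumptions of Theorem~\ref{thm:two}, but not in general.

The lower bounds concern constructed economies and their neighbors, and I make no claim that the losses there are large. I also leave open whether two items suffice when $\kappa\in(0,1)$ in Theorem~\ref{thm:two}.

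\appendix

\section{Proofs of Results in Sections~\ref{sec:problem} and~\ref{sec:remove}}\label{app:upper}

Up to null sets of types, a menu is the same as a probability measure $F(d\theta)\mu_\theta(dD)$ on $\Theta\times[0,p]$ with first marginal $F$. These measures form a weakly compact convex set. On it, $P$ and aggregate demand are continuous and affine.

\begin{proof}[Proof of Lemma~\ref{lem:problem}]
By the envelope formula (DH, Lemma 4), incentive compatibility requires $v(\theta,\mu_\theta)-t(\theta)=u_0+u(\theta)$ for a constant $u_0$. With such premiums it is equivalent to (IC), by \eqref{eq:slack}. Participation reads
\[
u_0+u(\theta)\ge-\int_p^{p+\beta}[1-g(H_\theta(b))]\,db.
\]
The left side is nondecreasing in $\theta$ and the right side is nonincreasing, so the best choice is $u_0=-K(p)$. Profit is then $K(p)+\int[(v-c)(\theta,\mu_\theta)-u(\theta)]\,dF$. Integration by parts turns this into $K(p)+P(\bmu)$.

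Some common deductible clears the market, so a feasible menu exists. Take a maximizing sequence $\bmu^k$ that converges weakly to $\bmu$. The limit satisfies (EQ) and attains the supremum of $P$.

For fixed $\theta$, the function $\mathbf 1_{\{s\le\theta\}}R(s,D)/f(s)$ is bounded, and it is continuous off the null set $\{s=\theta\}$. Hence the rents $u^k$ converge to $u$ pointwise and boundedly. By \eqref{eq:slack}, $\int a(\theta)\Delta_{\bmu}(\theta',\theta)\,dF(\theta)\ge0$ for every $\theta'$ and every continuous $a\ge0$. Use a countable dense set of $\theta'$, and continuity in $\theta'$. This gives a null set $N$ such that $\Delta_{\bmu}(\theta',\theta)\ge0$ for all $\theta'$ and all $\theta\notin N$.

For $\theta\in N$, choose $\theta_i\notin N$ with $\theta_i\to\theta$ and $\mu_{\theta_i}$ weakly convergent, and redefine $\mu_\theta$ as the limit. The function $u$ is unchanged and continuous, so (IC) now holds everywhere.
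\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Let $\mathcal K$ be the set of menus $\bnu$ that have the same aggregate demand as $\bmu$ and satisfy $e_i(\theta,\nu_\theta)=e_i(\theta,\mu_\theta)$ almost everywhere for each $i$. These equalities can be tested against continuous functions of $\theta$, so $\mathcal K$ is compact and convex. By Bauer's maximum principle, $P$ attains its maximum over $\mathcal K$ at an extreme point $\bnu$.

Suppose that $\nu_\theta$ has at least $m+2$ support points for a non-null set of types. By countability, there are disjoint intervals $I_1,\dots,I_{m+2}$ with rational endpoints such that $T=\{\theta:\nu_\theta(I_l)>0\text{ for all }l\}$ has positive measure.

Put $e_0=1$. The $(m+1)\times(m+2)$ matrix $A_\theta=\big(\int_{I_l}e_i(\theta,\cdot)\,d\nu_\theta\big)_{i,l}$ has a unit vector $a(\theta)$ in its kernel. To choose it measurably, normalize the first nonzero column of $\lim_k(I+kA_\theta^\top A_\theta)^{-1}$, which is the projection onto the kernel. For $\theta\in T$, the signed measure $\sigma_\theta=\sum_la_l(\theta)\,\nu_\theta|_{I_l}$ is nonzero, satisfies $|\sigma_\theta|\le\nu_\theta$, and annihilates $e_0(\theta,\cdot),\dots,e_m(\theta,\cdot)$.

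Since $F$ has no atoms, $T$ splits into two sets $T_1,T_2$ of positive measure. Choose a nonzero pair $(\lambda_1,\lambda_2)\in[-1,1]^2$ with $\sum_k\lambda_k\int_{T_k}H_\theta(\sigma_\theta)\,dF=0$. Replacing $\nu_\theta$ by $\nu_\theta\pm\lambda_k\sigma_\theta$ on $T_k$ gives two distinct points of $\mathcal K$ with midpoint $\bnu$. This contradicts extremality.

Thus $\nu_\theta$ has the required properties outside a null set. On that set, Carath\'eodory's theorem supplies a contract with at most $m+1$ items and the same $m$ moments as $\mu_\theta$.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:sharp}}\label{app:lower}

Let $\mu^*$ and $r$ be as in Theorem~\ref{thm:main}(2). Take $p=1$, $\beta=0$, $F$ uniform on $[0,1]$, and
\[
g(q)=\tfrac13q+\tfrac83\big(q-\tfrac12\big)_+^2 .
\]
This distortion is increasing, convex and $C^1$, with $g(0)=0$ and $g(1)=1$.

Use the coordinates $y=1-\theta$ and $z=1-D$, and regard contracts as measures in $z$. Then $\mu^*$ has compact support $Z\subset(0,1]$ and mean $z^*\notin Z$. Let $z_0=\frac12\min Z$. A bar denotes the average over $y\in[0,1]$. When $r=\infty$, the index $j\le r$ ranges over the positive integers.

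\paragraph{Auxiliary functions.}
Choose smooth $\zeta,\xi:[0,1]\to[0,1]$ with disjoint supports in $(z_0,1]$. Require $\zeta=1$ on a relatively open set $N_1\supset Z$, and $\xi=1$ on an open interval $N_2\ni z^*$. Let $\psi_0\ge0$ be smooth with zero set $[0,z_0/2]\cup Z$, and put $\psi=(1-\xi)\psi_0+\xi\cdot(z-z^*)^2$. The zero set of $\psi$ is $[0,z_0/2]\cup Z\cup\{z^*\}$. Define
\[
\phi(z)=\tfrac14\exp\Big(-\int_0^z\frac{2\,ds}{3\max\{s,z_0\}}\Big),\qquad Y_0(z)=\int_0^z\phi,\qquad \ell=z\phi-\tfrac13Y_0 .
\]
Then $\phi$ is $C^1$, with $0<\phi\le\frac14$ and $\phi'<0$. Also $\ell'=\frac23\phi\cdot(1-z/\max\{z,z_0\})$. So $\ell$ increases strictly on $[0,z_0]$ and is constant on $[z_0,1]$.

Put $k_j=(j+2)/3$ and $w_j=\int(z/z^*)^{k_j}d\mu^*$. For $\eta,\rho\in(0,1)$, let
\[
Y_1=z+\eta\Big(\frac z{z^*}-1\Big)\xi,\qquad Y_j=\eta\rho^jz^{k_j}(\zeta+w_j\xi)\quad(2\le j\le r).
\]
The $C^2$ norm of $z^{k_j}(\zeta+w_j\xi)$ grows at most exponentially in $j$. Fix $\rho$, independently of $\eta$, so that $\|Y_j\|_{C^2}\le\eta4^{-j}$ for $j\ge2$. By construction,
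\begin{equation}\label{eq:match}
Y_j(\mu^*)=Y_j(z^*)\qquad(1\le j\le r).
\end{equation}
Next, let
\[
X(y,z)=\sum_{j=1}^ry^jY_j(z),\qquad\chi=zY_1'-Y_1,\qquad\Lambda(y,z)=\big(y-\tfrac12\big)\chi+\sum_{j=2}^ry^j\big(zY_j'-k_jY_j\big).
\]
Then $\Lambda=0$ for $z\in[0,z_0]\cup N_1$, and $\Lambda=\eta(y-\frac12)$ for $z\in N_2$. Uniformly on $[0,1]^2$, $\Lambda=O(\eta)$ and $X_{yz}=1+O(\eta)$. The function $\psi$ is positive on the compact set $[z_0,1]\setminus(N_1\cup N_2)$. Fix $\eta$ so small that $|\Lambda|\le\psi/2$ on that set and $X_{yz}\ge\frac12$ everywhere.

Finally, let
\[
W(z)=z^{1/3}\int_0^zs^{-4/3}\big(\psi+\tfrac12\chi+\tfrac13\bar X\big)(s)\,ds,\qquad Y=Y_0+\varepsilon(X-W).
\]
Here $zW'-\frac13W=\psi+\frac12\chi+\frac13\bar X$. On $[0,z_0/2]$ we have $X=yz$ and $W=z/4$. In particular, $W\in C^2[0,1]$ and $Y(y,0)=0$.

\paragraph{The economy.}
For $b\in[0,1]$, set
\[
H_\theta(b)=Y_z(1-\theta,1-b).
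\]
Fix $\varepsilon>0$ so small that $0<H<\frac12$ and $h=-Y_{zz}>0$. We have $\partial_\theta H=-\varepsilon X_{yz}\le-\varepsilon/2$, and $\partial_\theta h$ is continuous.

At $b=1$, $H_\theta(1)=\frac14+\varepsilon(\frac34-\theta)$, and the density $h_*=-\phi'(0)$ is the same for all types. Continue $H_\theta$ with slope $h_*$ on $[1,b_1]$, where $b_1>1$ is close enough to $1$ that $H<\frac12$. For $b>b_1$, put
\[
1-H_\theta(b)=A_\theta\, e^{-h_*(b-b_1)/A_\theta},\qquad A_\theta=1-H_\theta(b_1).
\]
The first expression increases in $A_\theta$, and $h$ and $\partial_\theta h$ are continuous at both junctions. So $H$ satisfies the assumptions of Section~\ref{sec:model}, with $\bar b=\infty$.

For $b\le b_1$,
\[
g(H_\theta(b))-g(H_{\theta'}(b))=\frac\varepsilon3\sum_{j=1}^r(y^j-y'^j)\,Y_j'(1-b),
\]
where, at negative arguments, $Y_1'=1$ and $Y_j'=0$ for $j\ge2$. Differentiating in $y$ at zero shows that the closed span of these differences contains every $Y_j'$. On $N_1$ the $Y_j'$ are nonzero multiples of distinct powers of $z$, so they are independent. Hence $r(p)=r$ for $1-z_0\le p\le b_1$.

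Let $\bmu^\circ$ give $\mu^*$ to types $\theta>\frac12$ and $\delta_{z^*}$ to the others. Let $q^\circ$ be its demand, and take $S(p)=q^\circ p^m$ for any integer $m\ge1$. Then $\bmu^\circ$ satisfies (EQ) at $p=1$. Since $q^\circ$ lies strictly between the demands under no coverage and full coverage, $1\in(p^N,p^F)$.

\paragraph{The certificate.}
In this economy $v=z-\frac13Y$, $c=z(1-Y_z)$, $R=\frac13Y_y$ and $(1-F)/f=y$. Therefore
\[
\Phi+v-\bar v=zY_z-\tfrac13\big(2Y+yY_y-\bar Y\big).
\]
The linear operator on the right sends $Y_0$ to $\ell$. It sends $X$ to $\sum_{j\ge1}y^j(zY_j'-k_jY_j)+\frac13\bar X$, and $W$ to $\psi+\frac12\chi+\frac13\bar X$. Hence $\Phi+v-\bar v=\ell+\varepsilon(\Lambda-\psi)$. Define
\[
\Gamma(y,z)=\ell(z_0)+\varepsilon\eta\big(y-\tfrac12\big)_+-(\Phi+v-\bar v).
\]
The properties of $\ell$, $\Lambda$ and $\psi$ give a constant $\gamma_0>0$ such that
\begin{equation}\label{eq:gamma}
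\Gamma=\varepsilon\psi+\varepsilon\eta\big(y-\tfrac12\big)_+\ \text{on }N_1,\qquad
\Gamma=\varepsilon(z-z^*)^2+\varepsilon\eta\big(\tfrac12-y\big)_+\ \text{on }N_2,\qquad
\Gamma\ge\gamma_0\ \text{elsewhere}.
\end{equation}
Integrating \eqref{eq:slack} over both types cancels $u$ and gives $\iint\Delta_{\bmu}=\int(v-\bar v)(\theta,\mu_\theta)\,d\theta$. With $\Pi^*=\ell(z_0)+\varepsilon\eta/8$, every menu, feasible or not, therefore satisfies
\begin{equation}\label{eq:cert}
\Pi^*-P(\bmu)=\int_0^1\Gamma(1-\theta,\mu_\theta)\,d\theta+\int_0^1\!\!\int_0^1\Delta_{\bmu}(\theta',\theta)\,d\theta'\,d\theta .
\end{equation}
Given a menu, write
\[
G(\theta)=\Gamma(1-\theta,\mu_\theta)+\int_0^1|\Delta_{\bmu}(\theta',\theta)|\,d\theta'.
\]

\begin{lemma}\label{lem:stable}
Fix $\sigma\in(0,\frac12)$. There are $C>0$ and $\omega\in(0,\frac12]$, independent of the menu and of $j$, with the following property. Suppose that $\theta_1\ge\frac12+\sigma$, $\theta_2\le\frac12-\sigma$, and $G(\theta_1),G(\theta_2)\le\gamma\le1$. Then
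\[
\mu_{\theta_1}([0,1]\setminus N_1)+\psi(\mu_{\theta_1})\le C\gamma,\qquad
\Big|\int z^{k_j}\,d(\mu_{\theta_1}-\mu^*)\Big|\le C\rho^{-j}\gamma^\omega\quad(1\le j\le r).
\]
\end{lemma}

\begin{proof}
The constant $C$ may change from line to line. The first bound follows from \eqref{eq:gamma}, and so does $\int(z-z^*)^2d\mu_{\theta_2}\le C\gamma$. The $Y_j$ are uniformly Lipschitz, so \eqref{eq:match} gives
\begin{equation}\label{eq:low}
|Y_j(\mu_{\theta_2})-Y_j(\mu^*)|\le C\sqrt\gamma .
\end{equation}
By \eqref{eq:slack},
\[
A(y):=\Delta_{\bmu}(1-y,\theta_1)-\Delta_{\bmu}(1-y,\theta_2)=A(0)+\frac\varepsilon3\sum_{j=1}^ry^j\big[Y_j(\mu_{\theta_1})-Y_j(\mu_{\theta_2})\big].
\]
We have $|A(0)|\le4\sup|R|$, and $\|Y_j\|_\infty\le4^{-j}$ for $j\ge2$. So $A$ is holomorphic on $|y|<3$, with a bound independent of the menu. In particular it is uniformly Lipschitz on $[0,1]$. Since $\int_0^1|A|\le2\gamma$, it follows that $|A|\le C\sqrt\gamma$ on $[0,1]$.

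The two-constants theorem \citep[Section 4.3]{Ran} gives an absolute $\omega_0\in(0,1)$ with the following property. A holomorphic function bounded by $M$ on $|y|<3$, and by $M'\le M$ on $[0,1]$, is bounded by $(M')^{\omega_0}M^{1-\omega_0}$ on $|y|=2$. With $\omega=\omega_0/2$, Cauchy's estimates now yield $|Y_j(\mu_{\theta_1})-Y_j(\mu_{\theta_2})|\le C\gamma^\omega$. By \eqref{eq:low}, $|Y_j(\mu_{\theta_1})-Y_j(\mu^*)|\le C\gamma^\omega$.

On $N_1$ we have $Y_1=z^{k_1}$, and $Y_j=\eta\rho^jz^{k_j}$ for $j\ge2$. Outside $N_1$, $\mu^*$ has no mass and $\mu_{\theta_1}$ has mass at most $C\gamma$. The second bound follows.
\end{proof}

\begin{lemma}\label{lem:moments}
A probability measure $\mu$ on $Z$ with $\int z^{k_j}d\mu=\int z^{k_j}d\mu^*$ for $1\le j\le r$ equals $\mu^*$.
\end{lemma}

\begin{proof}
If $r$ is finite, $Z$ has $r+1$ points. By Descartes' rule of signs, a nonzero combination of $1,z^{k_1},\dots,z^{k_r}$ has at most $r$ positive zeros. These functions therefore span all functions on $Z$. If $r=\infty$, the $z^{k_j}$ span the functions $zQ(z^{1/3})$ with $Q$ a polynomial. These are dense in $C(Z)$ by Weierstrass's theorem, because $0\notin Z$.
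\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
By \eqref{eq:match}, $R(s,\mu^*)=R(s,\delta_{z^*})$ for every $s$, so $\Delta_{\bmu^\circ}\equiv0$. By \eqref{eq:gamma} and \eqref{eq:cert}, $P(\bmu^\circ)=\Pi^*$, and no menu satisfying (IC) earns more. Thus $\bmu^\circ$ is optimal with or without (EQ), and $\Pi(1)=\Pi^*$.

In either problem, \eqref{eq:cert} shows that every optimal menu has $G=0$ almost everywhere. Take any $\theta_1>\frac12$ and $\theta_2<\frac12$ at which $G$ vanishes. By \eqref{eq:gamma}, $\mu_{\theta_1}$ is supported on $Z$. Lemma~\ref{lem:stable} with $\gamma\downarrow0$, followed by Lemma~\ref{lem:moments}, gives $\mu_{\theta_1}=\mu^*$.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:two}}\label{app:two}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
We may assume that $\tau$ increases and that $\mu$ is not a point mass. Let $\bar D\in(0,p)$ be the mean of $\mu$. For $0\le a\le\bar D\le d\le p$, let $\nu_{ad}$ be the distribution on $\{a,d\}$ with mean $\bar D$, and put
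\[
\Psi_{ad}(s)=\int(s-D)_+\,d(\mu-\nu_{ad})(D).
\]
Taylor's formula gives $\int\varphi\,d(\mu-\nu_{ad})=\int_0^p\varphi''\,\Psi_{ad}$.

The function $\Psi_{ad}$ vanishes at $0$ and $p$. It is nonnegative on $[0,a]\cup[d,p]$ and convex on $[a,d]$. So $\{\Psi_{ad}<0\}$ is an open interval or is empty. If $a=0$, then $\Psi_{ad}$ is first nonpositive and then nonnegative. If $d=p$, the order is reversed.

Let $E(a,d)=\int m\Psi_{ad}=\int e\,d(\mu-\nu_{ad})$, where $e''=m$. The function $E$ is continuous. Strict convexity of $e$ gives three further facts:
\begin{itemize}
\item $E>0$ when $a=\bar D$ or $d=\bar D$, and $E(0,p)\le0$;
\item $E$ is nonincreasing in $d$;
\item $E$ is strictly increasing in $a$ when $d>\bar D$.
\end{itemize}
Choose $d_0\in(\bar D,p]$ with $E(0,d_0)=0$. For each $d\in[d_0,p]$ there is a unique $a(d)$ with $E(a(d),d)=0$. By uniqueness and compactness $a(\cdot)$ is continuous, and $a(d_0)=0$.

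The sign patterns above show that $\int m\tau\Psi_{a(d)d}$ is nonnegative at $d=d_0$ and nonpositive at $d=p$. So it vanishes at some $d$. Let $\nu$ and $\Psi$ be the corresponding contract and function. Then $\int m\Psi=\int m\tau\Psi=0$.

If $\Psi\ge0$, then $\Psi\equiv0$ and we are done. Otherwise $\{\Psi<0\}=(s_1,s_2)$. Write $\varphi''/m=V(\tau)$ with $V$ convex, and let $L$ be the affine function that agrees with $V$ at $\tau(s_1)$ and $\tau(s_2)$. Then $(V-L)(\tau(s))\,\Psi(s)\ge0$ for all $s$. Hence $\int\varphi''\Psi=\int m\,(V-L)(\tau)\,\Psi\ge0$.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:second}}\label{app:second}

\begin{proof}[Proof of Proposition~\ref{prop:open}]
Use Appendix~\ref{app:lower} with $r=n$, and call the economy $\mathcal E_m$ when $S(p)=q^\circ p^m$. Below, $P$ and $\Delta$ refer to this economy at $p=1$, and they do not depend on $m$.

\medskip\noindent\textbf{Step 1: A gap.}
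There is $\gamma_1>0$ such that no $n$-item menu satisfies both $\Delta\ge-\gamma_1$ and $P\ge\Pi^*-\gamma_1$. To see this, suppose that such a menu exists for each $\gamma$ in a sequence tending to zero. Since $|\Delta|\le\Delta+2\gamma$, identity \eqref{eq:cert} gives $\int G\le3\gamma$. So there are $\theta_1\ge\frac34$ and $\theta_2\le\frac14$ at which $G\le12\gamma$.

By Lemma~\ref{lem:stable}, any weak limit point of the contracts $\mu_{\theta_1}$ is supported on $\overline{N_1}\cap\{\psi=0\}=Z$ and has the moments of $\mu^*$. By Lemma~\ref{lem:moments} it equals $\mu^*$, which has $n+1$ items. But a weak limit of contracts with at most $n$ items has at most $n$ items.

\medskip\noindent\textbf{Step 2: Profit from $n$-item menus.}
Let $\tilde{\mathcal E}_m$ be any economy within distance $1/m$ of $\mathcal E_m$, with values $\tilde\Pi^m$ and $\tilde\Pi^m_n$. Fix $a\in(0,1)$. Supply at $1+a$ eventually exceeds one. Supply at $1-a$ tends to zero, while demand at that price is at least $\frac12-\frac1m$. So all sustainable prices tend to $1$. In particular, for large $m$, $\mathcal E_m$ has rank $n$ at every sustainable price.

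Take a feasible $n$-item menu of $\tilde{\mathcal E}_m$ at any sustainable price, and replace each deductible $D$ by $\min\{D,1\}$. The functions $f\Phi$ and $R$ of $\tilde{\mathcal E}_m$ at $D$ differ by $o(1)$, uniformly, from those of $\mathcal E_m$ at price $1$ and deductible $\min\{D,1\}$. The new menu therefore has $\Delta\ge-o(1)$, and its value of $P$ is within $o(1)$ of the original profit. By Step 1,
\[
\limsup_m\ \sup_p\tilde\Pi^m_n(p)\le\Pi^*-\gamma_1 .
\]

\noindent\textbf{Step 3: Unrestricted profit.}
Let $D^*=1-z^*$ and fix $a\in(0,z^*)$. Give $\mu^*$ to types above $\frac12$, and the deductible $D^*+a$ to the others. In $\mathcal E_m$,
\[
R(s,\mu^*)-R(s,D^*+a)=R(s,D^*)-R(s,D^*+a)\ge\varepsilon a/6\quad\text{for all }s.
\]
The left side does not depend on $p$ once $p$ exceeds all the deductibles used. It stays positive in $\tilde{\mathcal E}_m$ for large $m$, so the menu satisfies (IC) there, by \eqref{eq:slack}.

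The demand of this menu is also independent of such $p$, and it tends to $q^\circ$. So the menu clears the market of $\tilde{\mathcal E}_m$ at a price that tends to $1$, and this price eventually exceeds all the deductibles used. Letting $m\to\infty$ and then $a\to0$ gives $\liminf_m\sup_p\tilde\Pi^m(p)\ge\Pi^*$.

\medskip
The sequence $\tilde{\mathcal E}_m$ was arbitrary. Hence, for large $m$, the strict inequality holds in every economy within distance $1/m$ of $\mathcal E_m$.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:ext}}\label{app:ext}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
At $p=p^N$ or $p=p^F$, (EQ) forces almost every type to hold $\delta_p$ or $\delta_0$ respectively, so $\Pi_1(p)=\Pi(p)$. Let $p$ be interior.

Some $\alpha_0\in(0,1)$ makes the common contract $\alpha_0\delta_0+(1-\alpha_0)\delta_p$ clear the market. Let $\theta_0$ be the mean type under the weights $[H_\theta(p)-H_\theta(0)]f(\theta)$. Put $\alpha(\theta)=\alpha_0+\alpha_1(\theta-\theta_0)$, with $\alpha_1>0$ small enough that $\alpha(\theta)\in[0,1]$. The menu $\mu^0_\theta=\alpha(\theta)\delta_0+(1-\alpha(\theta))\delta_p$ satisfies (EQ), and
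\[
\Delta_{\bmu^0}(\theta',\theta)=\alpha_1\int_\theta^{\theta'}(s-\theta)R(s,0)\,ds\ge\gamma(\theta'-\theta)^2,\qquad\gamma=\tfrac12\alpha_1\min_sR(s,0)>0 .
\]

Take $C=2\sup|\Phi|/\gamma$. If $\epsilon\ge\gamma$, the menu $\bmu^0$ already gives the bound. Otherwise let $\bmu$ be optimal, and put $\bmu'=(1-\epsilon/\gamma)\bmu+(\epsilon/\gamma)\bmu^0$. This menu satisfies (EQ) and loses at most $C\epsilon$. By linearity, $\Delta_{\bmu'}(\theta',\theta)\ge\epsilon(\theta'-\theta)^2$.

Apply Lemma~\ref{lem:reduce} to $\bmu'$ and the functions $R,e_1,\dots,e_m$. This gives an $(m+2)$-item menu $\bnu$ that satisfies (EQ) and has $P(\bnu)\ge P(\bmu')$. For fixed $\theta$, let $E(s)=R(s,\nu_\theta)-R(s,\mu'_\theta)$. Then $E(\theta)=0$ and $|E'|\le2\epsilon$. Since $R(s,\nu_s)=R(s,\mu'_s)$ for all $s$,
\[
\Delta_{\bnu}(\theta',\theta)=\Delta_{\bmu'}(\theta',\theta)-\int_\theta^{\theta'}E(s)\,ds\ge\epsilon(\theta'-\theta)^2-\epsilon(\theta'-\theta)^2=0 .\qedhere
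\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(1) We have $\partial_\theta R(\theta,D)=-\int_D^p\partial_\theta^2g(H_\theta(b))\,db$. By Cauchy's estimates, this function is holomorphic in $\theta$ and uniformly bounded inside some ellipse with foci $\underline\theta$ and $\bar\theta$. It is also uniformly Lipschitz in $D$.

A function that is holomorphic and bounded by $M$ inside such an ellipse has Chebyshev coefficients at most $2M\lambda^{-j}$, where $\lambda>1$ depends only on the ellipse \citep[Theorem 8.1]{Tre}. Here the coefficients are continuous functions of $D$. Keeping the first $m$ terms, we can apply Lemma~\ref{lem:approx} with $\epsilon=O(\lambda^{-m})$. This proves the bound for $n\ge2$. Enlarging $C$ covers $n=1$, since a common deductible is feasible.

(2) Use Appendix~\ref{app:lower} with $\mu^*$ equal, in the coordinate $z$, to the even mixture of $\delta_1$ and the uniform distribution on $[\frac1{10},\frac15]$. Its mean is $0.575\notin Z$, and $r=\infty$. The economy is analytic at $1$, because $g(H)=Y_z/3$ is a power series in $y$ that is uniformly bounded on $|y|<3$. Moreover, $\partial_\theta H\le-\varepsilon/2$ gives $R\ge\varepsilon/6$ at the deductible $D=0$.

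Let $\bmu$ be a feasible $n$-item menu, and put $\gamma=4(\Pi^*-P(\bmu))$. We may assume $\gamma\le1$. By \eqref{eq:cert}, there are $\theta_1\ge\frac34$ and $\theta_2\le\frac14$ at which $G\le\gamma$. List the support of $\mu_{\theta_1}$ as $z_1,\dots,z_n$, with repetitions if needed, and set $Q(s)=\prod_{i=1}^n(s-z_i^{1/3})$.

The function $zQ(z^{1/3})^2$ vanishes on that support. It is a combination of $z^{k_1},\dots,z^{k_{2n+1}}$ whose coefficients have absolute sum at most $4^n$. By Lemma~\ref{lem:stable},
\[
\int zQ(z^{1/3})^2\,d\mu^*\le C\,4^n\rho^{-2n-1}\gamma^\omega .
\]
Let $I=[10^{-1/3},5^{-1/3}]$. The left side is at least a positive constant times $\int_IQ^2$. For every real $s_0$, the average of $\log|s-s_0|$ over $I$ is at least $\log(|I|/(2e))$. Jensen's inequality therefore gives
\[
\int_IQ^2\ge|I|\Big(\frac{|I|}{2e}\Big)^{2n}.
\]
Combining the last two displays yields $\Pi^*-P(\bmu)\ge e^{-C'n}$, with $C'$ independent of $n$ and of the menu.
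\end{proof}

\end{document}
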